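# Sharp MMD Error Exponents in Linear Time for Outlier Hypothesis Testing of Continuous Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study outlier hypothesis testing for $M$ real-valued sequences of length $n$ when both generating distributions are unknown. For a kernel bounded by $K_0$, the low-complexity test of Zhu and Zhou guarantees the misclassification exponent $\mathrm{MMD}^4/(96K_0^2)$ in time quadratic in $n$. We give deterministic tests that can be run in time $O(Mn)$ and whose exponents are of order $\mathrm{MMD}^2$, with the best possible constants. Let $\delta$ be the MMD divided by the diameter of the kernel, so that $\delta^2\ge \mathrm{MMD}^2/(2K_0)$. With $s$ outliers, our exponent is at least $\min\{1,s(M-2s)/M\}\,\delta^2$, and no test guarantees a larger constant. If $s$ and $M/2-s$ are at least $2\lceil 1/(1-\delta^2)\rceil$, we attain $-\log(1-\delta^2)$. This is the exact worst-case optimum, even for tests that know both distributions. For an unknown number of outliers, we obtain the sharp constants for all three error exponents, and hence the penalty for not knowing that number.

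## I. Introduction

In outlier hypothesis testing, a majority of $M$ observed sequences follow a nominal distribution $f_{\rm N}$, and the others follow an anomalous distribution $f_{\rm A}$. The latter must be found without knowledge of either distribution. A typical use is locating faulty units in a large group of monitored devices.

For finite alphabets, Li, Nitinawarat and Veeravalli [1] showed that the optimal exponent with known distributions is twice the Bhattacharyya distance, and that a universal test approaches it as $M\to\infty$. Zhou, Wei and Hero [2] gave tests that are optimal in the generalized Neyman–Pearson sense. Both works search over all candidate sets. Faster tests were proposed by Bu, Zou and Veeravalli [3] and by Diao, Wang and Zhou [4]. Geiger *et al.* [5] reach the known-distribution exponent with a fast test when $M$ grows faster than $n$ and the outlier fraction vanishes.

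For continuous sequences, the main tool has been the maximum mean discrepancy (MMD) [6], used by Zou *et al.* [7], Bu *et al.* [8], and Zhu and Zhou [9]. The closest work to ours is a later paper of Zhu and Zhou [10], which avoids exhaustive search. Its Theorem 1 gives the misclassification exponent $\mathrm{MMD}^4/(96K_0^2)$ for a known number of outliers. For an unknown number and a threshold $\lambda_0<\mathrm{MMD}^2$, its Theorem 2 gives the misclassification, false reject and false alarm exponents
$$\frac{\mathrm{MMD}^4}{96K_0^2},\qquad \frac{(\mathrm{MMD}^2-\lambda_0)^2}{64K_0^2},\qquad \frac{\lambda_0^2}{64K_0^2}. \tag{1}$$

These bounds are quartic in the MMD, as are the MMD bounds in [8], [9] and in subsequent work on sequence matching [11]. They come without a converse, so they do not show how much is lost to low complexity. Moreover, the two tests of [10] use at least order $Mn^2$ and $M^2n^2$ kernel evaluations, respectively.

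We improve the exponents and the running time together, and we prove converses that hold for tests of any complexity. For a known number of outliers, we find the best constant in a bound of order $\mathrm{MMD}^2$ for every $M$ and $s$, and the exact minimax exponent in an explicit range. For an unknown number, we improve all three bounds in (1) to their sharp leading order. Our error bounds hold at every sample size, and they are useful once $n$ is of order $\log M$.

## II. Basics

### Notation

Logarithms are natural, $[M]=\{1,\dots,M\}$, and $x_+=\max\{x,0\}$. The indicator vector of $\mathcal I\subseteq[M]$ is $\mathbf 1_{\mathcal I}$, and $\mathbf 1=\mathbf 1_{[M]}$. The divergence between Bernoulli laws is
$$\mathrm{kl}(a\|p)=\int_p^a\frac{a-x}{x(1-x)}\,dx. \tag{2}$$
Running time counts kernel evaluations and arithmetic operations. Ties are broken by index.

### A. Problem Formulation

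We observe $M\ge3$ independent sequences $Y_i^n=(Y_{i,1},\dots,Y_{i,n})$. Under hypothesis $\mathrm H_{\mathcal B}$, sequence $i$ is i.i.d. with density $f_{\rm A}$ if $i\in\mathcal B$, and with density $f_{\rm N}$ otherwise. We call $\mathcal B$ and its complement the two *classes*. The exponent of a sequence of probabilities $p_n$ is $\liminf_n-\frac1n\log p_n$.

*1) Known number of outliers.* An integer $1\le s<M/2$ is given, and a test $\Phi_n$ chooses among the hypotheses with $|\mathcal B|=s$. The misclassification probability is $\beta_{\mathcal B}=\mathbb P_{\mathcal B}\{\Phi_n\ne\mathrm H_{\mathcal B}\}$, with exponent $\mathrm E_{\mathcal B}$.

*2) Unknown number of outliers.* An integer $1\le T<M/2$ is given. The test chooses among the hypotheses with $1\le|\mathcal B|\le T$ and the null hypothesis $\mathrm H_{\rm r}$, under which all sequences are nominal. The misclassification, false reject and false alarm probabilities are
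$$\beta_{\mathcal B}=\mathbb P_{\mathcal B}\{\Phi_n\notin\{\mathrm H_{\mathcal B},\mathrm H_{\rm r}\}\},\quad \zeta_{\mathcal B}=\mathbb P_{\mathcal B}\{\Phi_n=\mathrm H_{\rm r}\},\quad \mathrm P_{\rm FA}=\mathbb P_{\rm r}\{\Phi_n\neq\mathrm H_{\rm r}\}.$$
Their exponents are $\mathrm E_{\beta_{\mathcal B}}$, $\mathrm E_{\zeta_{\mathcal B}}$ and $\mathrm E_{\rm FA}$.

### B. MMD Metric

Let $k$ be a continuous, nonconstant, positive semidefinite kernel with $0\le k\le K_0$. Its diameter $D$ is defined by
$$D^2=\sup_{x,y}\{k(x,x)+k(y,y)-2k(x,y)\}\le 2K_0.$$
Equality holds for the Gaussian kernel. In the reproducing kernel Hilbert space, put $\varphi(x)=k(x,\cdot)/D$, and let $\mu(f)=\mathsf E_f[\varphi(X)]$ be the embedding of a distribution $f$. For independent $X,X'\sim f$,
$$\|\varphi(x)-\varphi(y)\|\le1,\qquad \mathsf E\|\varphi(X)-\mu(f)\|^2=\tfrac12\mathsf E\|\varphi(X)-\varphi(X')\|^2\le\tfrac12. \tag{3}$$
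Set $d=\mu(f_{\rm A})-\mu(f_{\rm N})$. The *separation* of the pair $(f_{\rm N},f_{\rm A})$ is
$$\delta=\|d\|=\mathrm{MMD}(f_{\rm N},f_{\rm A})/D\le1.$$

For nonempty $\mathcal I\subseteq[M]$, let $m_{\mathcal I}$ be the average of $\varphi$ over all samples of the sequences in $\mathcal I$. Our tests use a compressed version of it, governed by an integer $1\le L\le n$.

**Lemma 1.** *Given $N\ge L$ points, a deterministic procedure finds in time $O(NL)$ a list of $2L$ points such that the averages of $\varphi$ over the two lists differ by at most $L^{-1/2}$ in norm.*

The proof is in Appendix A. Let $\hat m_{\mathcal I}$ be the average of $\varphi$ over the list obtained from the pooled samples of $\mathcal I$. We write $m_i,\hat m_i$ when $\mathcal I=\{i\}$. All finite-sample corrections are expressed through
$$\eta=\frac{2+\sqrt{\log M}}{\sqrt{2n}}+\frac1{\sqrt L}.$$

Lemma 1 combines kernel herding [12] with the merge-and-reduce scheme [13]. Randomized compression of this kind was developed in [14] and applied to two-sample testing in [15]. We use a deterministic version because a subexponential failure probability would destroy the error exponent.

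## III. Main Results

### A. Results for a Known Number of Outliers

#### 1) Test Design and Asymptotic Intuition

The test builds a list of candidate sets, of length bounded independently of $M$, and runs a tournament on it. It has an integer parameter $g\ge1$.

*Seeds.* If $M\le11g$, the only *pivot set* is $[M]$. Otherwise, each $\mathcal A\subset[7g]$ of size $6g$ gives one pivot set. It consists of $[7g]$ together with the $4g$ indices $i\notin\mathcal A$ that have the largest $\|\hat m_i-\hat m_{\mathcal A}\|$. A *seed* is a pair $(\mathcal I,\mathcal J)$ of disjoint subsets of one pivot set, with $|\mathcal I|=g$ and $|\mathcal J|=g+1$. There are $2^{O(g)}$ seeds.

*Comparisons.* Let $\mathcal C\ne\mathcal C'$ be nonempty sets of size less than $M/2$. They split $[M]$ into the cells
$$\mathcal C\cap\mathcal C',\qquad \mathcal C\setminus\mathcal C',\qquad \mathcal C'\setminus\mathcal C,\qquad [M]\setminus(\mathcal C\cup\mathcal C'),$$
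of which at most one is empty.

- If all four are nonempty, keep the $g+1$ smallest indices of each (the whole cell if it has fewer), obtaining $\mathcal I_1,\dots,\mathcal I_4$. Then $\mathcal C$ *beats* $\mathcal C'$ if $\langle\hat m_{\mathcal I_1}-\hat m_{\mathcal I_4},\hat m_{\mathcal I_2}-\hat m_{\mathcal I_3}\rangle>0$.
- If three are nonempty, name them $\mathcal X,\mathcal Y,\mathcal Z$ so that $\mathcal C$ induces the partition $\{\mathcal X\cup\mathcal Y,\mathcal Z\}$ and $\mathcal C'$ induces $\{\mathcal X,\mathcal Y\cup\mathcal Z\}$. Then $\mathcal C$ *beats* $\mathcal C'$ if $\|\hat m_{\mathcal Y}-\hat m_{\mathcal X}\|<\|\hat m_{\mathcal Y}-\hat m_{\mathcal Z}\|$.

Two sets cannot beat each other. The *tournament* scans the list once and replaces the current set whenever the next one beats it. A listed set that beats all the others is therefore the winner.

> **Algorithm 1** (known number $s$; $g=1$ or $2g\le s$)
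>
> 1. For each seed $(\mathcal I,\mathcal J)$, give every $i\notin\mathcal I\cup\mathcal J$ the score $\langle\hat m_i,\hat m_{\mathcal I}-\hat m_{\mathcal J}\rangle$. Add to the list the union of $\mathcal I$ and the $s-g$ indices of highest score.
> 2. Return the winner of the tournament.

Guessing small subsets to estimate cluster centers goes back to [16], and selection by pairwise comparisons is standard in density estimation [17].

For large $n$, the embeddings gather near two points at distance $\delta$. Two kinds of deviation confuse every test. An outlier and a nominal sequence may meet halfway, or $M-2s$ sequences may lie midway between two groups of $s$. The two comparison rules are matched to these two events. Measuring against one reference sequence, as in [10], adds a third risk, namely that the reference is atypical. Our direction $\hat m_{\mathcal I}-\hat m_{\mathcal J}$ averages several sequences, and for fixed $\mathcal I,\mathcal J$ it is independent of the sequences it ranks.

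#### 2) Theoretical Results and Discussions

Define
$$\kappa=\frac{2g(g+1)}{2g+1},\qquad \ell(x)=\int_0^x\min\Big\{\kappa,\frac1{1-u}\Big\}du\quad(0\le x\le1).$$
Then $x\le\ell(x)\le\min\{\kappa x,-\log(1-x)\}$, and $\ell(x)=-\log(1-x)$ for $x\le1-1/\kappa$.

**Theorem 1.** *Algorithm 1 runs in time $2^{O(g)}MnL$. Put*
$$E^*=\min\Big\{\ell(\delta^2),\ \frac{s(M-2s)}{M}\,\delta^2\Big\}.$$
*For every pair $(f_{\rm N},f_{\rm A})$, every $\mathcal B$ of size $s$ and every $n$,*
$$\beta_{\mathcal B}\le M^{2g+4}(2+\kappa n\delta^2)\exp\{-n(E^*-12\kappa\eta\delta)\}. \tag{4}$$
*In particular, $\mathrm E_{\mathcal B}\ge E^*$ if $L\to\infty$ with $n$, however slowly.*

**Theorem 2.** *Fix $\delta\in(0,1)$ and any sequence of tests. The infimum of $\mathrm E_{\mathcal B}$ over sets of size $s$ and pairs of densities with separation $\delta$ is at most $-\log(1-\delta^2)$. This holds even if the tests know $f_{\rm N}$ and $f_{\rm A}$. If they do not, and $\delta<1/2$, the infimum is also at most*
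$$\frac{s(M-2s)}{M}\cdot\frac{\delta^2}{1-4\delta^2}.$$

The proofs are in Appendices A and B.

**Corollary 1.**

*(a) For all $M$ and $s$, the largest $c$ for which some test guarantees $\mathrm E_{\mathcal B}\ge c\,\delta^2$ for all $\mathcal B,f_{\rm N},f_{\rm A}$ is $\min\{1,s(M-2s)/M\}$. Algorithm 1 attains it with $g=1$.*

*(b) The minimax exponent at separation $\delta$ is exactly $-\log(1-\delta^2)$, and Algorithm 1 attains it, in each of the following cases:*

- *$g=1$, $\delta\le1/2$ and $2\le s\le M/2-3$;*
- *$g\ge2$, $\delta^2\le1-1/g$ and $2g\le s\le M/2-2g$.*

*Proof.* For (a), use $\ell(x)\ge x$ and let $\delta\to0$ in Theorem 2. In both cases of (b), $\delta^2\le1-1/\kappa$, so $\ell(\delta^2)=-\log(1-\delta^2)\le\delta^2/(1-\delta^2)$. Also
$$\frac{s(M-2s)}M=\Big(\frac1s+\frac2{M-2s}\Big)^{-1}.$$
In the first case this is at least $6/5$, while $\ell(\delta^2)/\delta^2\le4\log\frac43<\frac65$. In the second it is at least $g\ge1/(1-\delta^2)$. Thus $E^*=-\log(1-\delta^2)$. ∎

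To compare with [10], put $\delta_0^2=\mathrm{MMD}^2/(2K_0)\le\delta^2$. The bound of [10, Theorem 1] equals $\delta_0^4/24$. Since $s(M-2s)/M\ge1/3$, ours is always larger by a factor of at least $8/\delta_0^2$. That theorem also states an unquantified gain from iteration when $s<M/3$. In the range of Corollary 1(b), neither iteration nor exhaustive search can improve on Algorithm 1 in the worst case. For every $M$, $s$ and $\delta<1/2$, they can gain at most the factor $1/(1-4\delta^2)$.

The gain is also visible at finite $n$. By (4) with $g=1$, error probability $p$ is reached with $n=O(\delta^{-2}\log(M/p))$ and $L=O(\delta^{-2})$. The bound in [10] needs $n$ of order $\delta_0^{-4}\log(M/p)$.

**Remark 1 (linear time).** The proofs of Theorems 1 and 3 use neither densities nor the dimension of the data. On $\mathbb R$, the factor $L$ can be removed. Round each sample to the nearest multiple of $n^{-1/4}$ in $[-n^{1/4},n^{1/4}]$, and use the exact embeddings of the rounded samples. These are given by histograms on $O(\sqrt n)$ points, so an inner product costs $O(n)$, and the total time is $O(Mn)$ for fixed $g$. The error bounds then hold without the term $L^{-1/2}$ in $\eta$, and with the separation $\delta_n$ of the rounded laws in place of $\delta$. As $\varphi$ is bounded and continuous, $\delta_n\to\delta$. Hence the same exponents are achieved.

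### B. Results for an Unknown Number of Outliers

#### 1) Test Design and Asymptotic Intuition

Like [10], we first decide whether outliers exist and then identify them. The detection statistic $S\ge0$ is defined by
$$S^2=\sum_{i\in[M]}\big(\|\hat m_i-\hat m_{[M]}\|-2\eta\big)_+^2 .$$

> **Algorithm 2** (unknown number; threshold $\lambda>0$; $g=1$)
>
> 1. If $2S^2\le\lambda$, return $\mathrm H_{\rm r}$.
> 2. For each seed $(\mathcal I,\mathcal J)$, give every $i\in[M]$ the score $\langle\hat m_i,\hat m_{\mathcal I}-\hat m_{\mathcal J}\rangle$. Let $q$ be the number of $i$ with $\|\hat m_i-\hat m_{\mathcal I}\|<\|\hat m_i-\hat m_{\mathcal J}\|$. For each $t\in\{q-1,q,q+1\}\cap[T]$, add to the list the set of the $t$ indices of highest score.
> 3. Return the winner of the tournament, or $\{1\}$ if the list is empty.

The sum in $S^2$ pools the evidence of all outliers, whereas a maximum over pairs uses only one. Subtracting $2\eta$ keeps ordinary fluctuations from accumulating over the $M$ sequences. In Step 2, a correct seed estimates the number of outliers to within one, and the tournament settles the remaining doubt.

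#### 2) Theoretical Results and Discussions

Define
$$c_M=\frac{2(M-2)}{5M-9}\in\Big[\frac13,\frac25\Big),\qquad v_{\mathcal B}=\frac{|\mathcal B|(M-|\mathcal B|)}{M}.$$

**Theorem 3.** *Algorithm 2 runs in time $O(MnL)$. For every pair $(f_{\rm N},f_{\rm A})$, every $\mathcal B$ with $1\le|\mathcal B|\le T$ and every $n$,*
$$\beta_{\mathcal B}\le e^{-nc_M(\delta-6\eta)_+^2},\qquad \zeta_{\mathcal B}\le e^{-n\left(\sqrt{2v_{\mathcal B}}(\delta-16\eta)-\sqrt\lambda\right)_+^2},\qquad \mathrm P_{\rm FA}\le e^{-n\lambda}.$$
*In particular, if $L\to\infty$ with $n$, then*
$$\mathrm E_{\beta_{\mathcal B}}\ge c_M\delta^2,\qquad \mathrm E_{\zeta_{\mathcal B}}\ge\big(\sqrt{2v_{\mathcal B}}\,\delta-\sqrt\lambda\big)_+^2,\qquad \mathrm E_{\rm FA}\ge\lambda.$$

**Theorem 4.** *Fix $\delta\in(0,1/2)$ and any sequence of tests that do not depend on $(f_{\rm N},f_{\rm A})$.*

*(a) Let $T\ge2$. The infimum of $\min\{\mathrm E_{\beta_{\mathcal B}},\mathrm E_{\zeta_{\mathcal B}}\}/\delta'^2$, over all $\mathcal B$ and all pairs of densities with separation $\delta'\in[2\delta/3,\delta]$, is at most $c_M/(1-4\delta^2)$.*

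*(b) Suppose that $\mathrm E_{\rm FA}\ge\lambda>0$ for every $f_{\rm N}$. For each $\mathcal B$, the infimum of $\mathrm E_{\zeta_{\mathcal B}}$ over pairs of densities with separation $\delta$ is at most*
$$\Big(\sqrt{2v_{\mathcal B}}\,\frac{\delta}{\sqrt{1-4\delta^2}}-\sqrt\lambda\Big)_+^2 .$$

The proofs are in Appendices C and D. Part (a) has to involve $\mathrm E_{\zeta_{\mathcal B}}$, because a test that always returns $\mathrm H_{\rm r}$ never misclassifies. Algorithm 2 has $\min\{\mathrm E_{\beta_{\mathcal B}},\mathrm E_{\zeta_{\mathcal B}}\}\ge c_M\delta^2$ whenever $\delta\ge2\sqrt\lambda$. So for $T\ge2$, neither the constant $c_M$ nor the tradeoff between false reject and false alarm can be improved to leading order in $\delta$.

With $\lambda=\lambda_0/(2K_0)$, the bounds in (1) read $\delta_0^4/24$, $(\delta_0^2-\lambda)^2/16$ and $\lambda^2/16$. Theorem 3 exceeds them simultaneously, by factors of at least $8/\delta_0^2$, $4/\delta_0^2$ and $16/\delta_0^2$.

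In [10], the penalty for not knowing the number of outliers was assessed by comparing two lower bounds, which coincide for small thresholds. The converses show that a penalty remains for every threshold. For $T\ge2$, the best constant that can be guaranteed over all hypotheses is $c_M<2/5$. With a known $s$ satisfying $s(M-2s)\ge M$, it is $1$.

## IV. Numerical Results

We evaluate the bounds on the example of [10]: $M=10$, two outliers, $f_{\rm N}=\mathcal N(0,1)$, $f_{\rm A}=\mathcal N(1.5,1)$, the Gaussian kernel of unit bandwidth, and $\lambda_0=0.3\,\mathrm{MMD}^2$. Here $\delta^2=(1-e^{-3/8})/\sqrt3\approx0.1805$. We take $g=1$ and $\lambda=0.3\,\delta^2$. The entries below are values of the formulas, not simulations.

| Guaranteed exponent | [10] | This paper |
|---|---|---|
| Misclassification, known number | 0.00136 | 0.199 |
| Misclassification, unknown number | 0.00136 | 0.070 |
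| False reject | 0.00100 | 0.278 |
| False alarm | 0.00018 | 0.054 |

This example falls under Corollary 1(b), so $0.199$ is the best guarantee that depends on the distributions only through their MMD. Particular pairs can be easier. For this Gaussian pair, a test that knows both densities has exponent $0.5625$.

## V. Conclusion

Linear-time tests achieve MMD error exponents with the best possible constants, whether or not the number of outliers is known. In the range of Corollary 1(b), they are exactly minimax. Outside that range, and for an unknown number of outliers, our upper and lower bounds agree only to leading order as $\delta\to0$, and the exact exponents remain to be found. The constants in the running times are large, and we have not tried to reduce them.

## Appendix

### A. Proof of Theorem 1

We use two classical inequalities.

- *McDiarmid [18].* If a function $G$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\mathbb P\{G\ge\mathsf EG+x\}\le e^{-2x^2/(nc^2)}$ for $x\ge0$.
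- *Hoeffding [19, Theorem 1].* If the average of $N$ independent $[0,1]$-valued variables has mean $p$, and $p<a<1$, then the average is at least $a$ with probability at most $e^{-N\,\mathrm{kl}(a\|p)}$.

We also use repeatedly that $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$. Put $\varepsilon=L^{-1/2}\le\eta$.

*Proof of Lemma 1.* We first reduce a probability measure $\nu$ on $q$ points to a uniform measure on $r$ points, with repetition allowed. Choose points $x_1,x_2,\dots$ of its support in turn, each minimizing the norm of $W_j=\sum_{i\le j}(\varphi(x_i)-\mu(\nu))$. If $x_{j+1}$ were drawn from $\nu$, then $\mathsf E\|W_{j+1}\|^2\le\|W_j\|^2+\frac12$ by (3). The minimizer does at least as well, so $\|W_r/r\|\le(2r)^{-1/2}$. Computing the Gram matrix and updating inner products takes time $O(q^2+qr)$.

Now start from the uniform measure on the $N$ points. In round $l=0,1,\dots$, let $N_l$ be the length of the current weighted list, and put $r_l=8\cdot4^lL$.

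- If $N_l\ge8r_l$, split the list into blocks of size in $[8r_l,16r_l)$. Reduce each block to $r_l$ points, keeping its total mass.
- Otherwise, reduce the whole list to $2L$ points and stop.

We have $N_l\le8^{-l}N$, so round $l$ takes time $O(N_lr_l)=O(2^{-l}NL)$. By the triangle inequality, the total error is at most $\sum_{l\ge0}(2r_l)^{-1/2}+(4L)^{-1/2}=L^{-1/2}$. ∎

Let $\mu_i$ be the embedding of the law of sequence $i$. The next lemma splits the noise into a uniformly small part and a part whose total size has a tail independent of $M$. It starts from concentration of the norm rather than its square, as in [6, Theorem 7].

**Lemma 2.** *Under any hypothesis, there are random vectors $\xi_1,\dots,\xi_M$ such that $R=(\sum_i\|\xi_i\|^2)^{1/2}$ satisfies*
$$\mathbb P\{R\ge x\}\le e^{-2nx^2}\qquad(x\ge0), \tag{5}$$
*and, for every nonempty $\mathcal I\subseteq[M]$,*
$$\|\hat m_{\mathcal I}-\mu_{\mathcal I}-\xi_{\mathcal I}\|\le\eta. \tag{6}$$
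*Here $\mu_{\mathcal I}$ and $\xi_{\mathcal I}$ are the averages of $\mu_i$ and $\xi_i$ over $\mathcal I$.*

*Proof.* Put $z_i=m_i-\mu_i$. By (3), $\mathsf E\|z_i\|\le(2n)^{-1/2}$, and one sample changes $\|z_i\|$ by at most $1/n$. Hence $\mathbb P\{\sqrt{2n}\|z_i\|\ge1+u\}\le e^{-u^2}$.

The independent variables $G_i=(\sqrt{2n}\|z_i\|-1-\sqrt{\log M})_+$ therefore satisfy $\mathbb P\{G_i^2>y\}\le e^{-y}/M$ for $y\ge0$. With $G=(\sum_iG_i^2)^{1/2}$ and $0<\theta<1$,
$$\mathsf Ee^{\theta G^2}\le\Big(1+\frac{\theta}{(1-\theta)M}\Big)^M\le e^{\theta/(1-\theta)}.$$
Markov's inequality with $\theta=u/(1+u)$ gives $\mathbb P\{G\ge1+u\}\le e^{-u^2}$.

If $G\le1$, set all $\xi_i=0$. Otherwise, shrink $z_i$ to a vector $\xi_i$ of norm $G_i(1-1/G)/\sqrt{2n}$. Then $R=(G-1)_+/\sqrt{2n}$, which gives (5). In both cases $G_i-\sqrt{2n}\|\xi_i\|\le1$, so
$$\|z_i-\xi_i\|\le(2+\sqrt{\log M})/\sqrt{2n}.$$
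Averaging over $\mathcal I$ and applying Lemma 1 gives (6). ∎

Fix the true set $\mathcal B$. For $V>0$, define the event $\mathcal E_V=\{\sqrt VR+6\eta<\delta\}$. By (5),
$$\mathbb P_{\mathcal B}\{\mathcal E_V^c\}\le\exp\{-(2n/V)(\delta-6\eta)_+^2\}. \tag{7}$$

Call $x=\sum_l\gamma_l\hat m_{\mathcal I_l}$ a *contrast* if $\sum_l\gamma_l\mu_{\mathcal I_l}=d$. Its *weight* is $\sum_l|\gamma_l|$. Its *variance factor* is $\|a\|^2$, where $a=\sum_l\gamma_l\mathbf 1_{\mathcal I_l}/|\mathcal I_l|\in\mathbb R^M$.

**Lemma 3.** *On $\mathcal E_V$, any two contrasts $x,x'$ whose variance factors are at most $V$, and whose weights sum to at most $6$, satisfy $\langle x,x'\rangle>0$.*

*Proof.* Write $x=d+e$ and $x'=d+e'$. By (6),
$$e=\sum_ia_i\xi_i+\rho,\qquad e'=\sum_ia_i'\xi_i+\rho',\qquad \|\rho\|+\|\rho'\|\le6\eta.$$
Choose unit vectors $u,u'$ with $\langle u,e+e'\rangle=\|e+e'\|$ and $\langle u',e-e'\rangle=\|e-e'\|$. The vectors $p=(u+u')/2$ and $p'=(u-u')/2$ are orthogonal, and $\|p\|^2+\|p'\|^2=1$. Thus $\sum_i\|a_ip+a_i'p'\|^2\le V$. By Cauchy–Schwarz,
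$$\frac{\|e+e'\|+\|e-e'\|}2=\sum_i\langle a_ip+a'_ip',\xi_i\rangle+\langle p,\rho\rangle+\langle p',\rho'\rangle\le\sqrt VR+6\eta<\delta.$$
So $\|x+x'\|\ge2\delta-\|e+e'\|>\|e-e'\|=\|x-x'\|$, which is the claim. ∎

Consider a three-cell comparison with $\mathcal C=\mathcal B$. We have
$$\|\hat m_{\mathcal Y}-\hat m_{\mathcal Z}\|^2-\|\hat m_{\mathcal Y}-\hat m_{\mathcal X}\|^2=\langle\hat m_{\mathcal X}-\hat m_{\mathcal Z},\,2\hat m_{\mathcal Y}-\hat m_{\mathcal X}-\hat m_{\mathcal Z}\rangle.$$
Up to a common sign, the two factors are contrasts of weights $2$ and $4$. By Lemma 3, $\mathcal B$ wins this comparison on $\mathcal E_V$ provided that
$$\frac4{|\mathcal Y|}+\frac1{|\mathcal X|}+\frac1{|\mathcal Z|}\le V. \tag{8}$$

Call a seed $(\mathcal I,\mathcal J)$ *correct* if $\mathcal I\subseteq\mathcal B$ and $\mathcal J\subseteq\mathcal B^c$.

**Lemma 4.** *Let $t=|\mathcal B|$ satisfy $1\le t<M/2$, and suppose that $g=1$ or $t\ge2g$. If $V\ge1/g+1/\min\{t,g+1\}$, then a correct seed exists on $\mathcal E_V$.*

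*Proof.* We need a pivot set with $g$ outliers and $g+1$ nominal indices. This is immediate if $M\le11g$, or if $[7g]$ already contains them. Otherwise $[7g]$ contains a set $\mathcal A$ of $6g$ indices from one class. Let $\mathcal Q$ be the $4g$ farthest indices selected for $\mathcal A$, and suppose that $\mathcal Q$ has too few members of the other class.

Then $\mathcal Q$ contains a set $\mathcal G$ of $3g$ indices from the class of $\mathcal A$. The number of members of the other class outside $\mathcal Q$ is at least $t-g+1$ if they are outliers, and at least $M-t-g\ge t-g+1$ if they are nominal. So we can choose a set $\mathcal G'$ of $\min\{t,g+1\}$ of them. For $i\in\mathcal G$ and $j\in\mathcal G'$, (6) gives
$$\delta-\|\xi_j\|-\|\xi_{\mathcal A}\|-2\eta\le\|\hat m_j-\hat m_{\mathcal A}\|\le\|\hat m_i-\hat m_{\mathcal A}\|\le\|\xi_i\|+\|\xi_{\mathcal A}\|+2\eta.$$
Average over $i$ and $j$. Since $\mathcal A,\mathcal G,\mathcal G'$ are disjoint, Cauchy–Schwarz yields
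$$\delta-4\eta\le R\Big(\frac4{6g}+\frac1{3g}+\frac1{|\mathcal G'|}\Big)^{1/2}\le\sqrt VR.$$
This contradicts $\mathcal E_V$. ∎

The next lemma produces the exact exponent. It shows that, for $\delta^2\le1-1/\kappa$, a deviation of the estimated direction costs at least as much probability as it gains.

**Lemma 5.** *Fix $\mathcal I\subseteq\mathcal B$ and $\mathcal J\subseteq\mathcal B^c$ with $1/|\mathcal I|+1/|\mathcal J|\le2/\kappa$. Fix $i\in\mathcal B\setminus\mathcal I$ and $j\in\mathcal B^c\setminus\mathcal J$, and put $y=\hat m_{\mathcal I}-\hat m_{\mathcal J}$. Then*
$$\mathbb P_{\mathcal B}\{\langle m_i-m_j,y\rangle\le2\varepsilon\|y\|\}\le(1+\kappa n\delta^2)e^{-\tau},\qquad \tau=n\big(\ell(\delta^2)-8\kappa\eta\delta\big).$$

*Proof.* We may assume $\tau>0$. Put $z=y-d$ and $U=(\|z\|-2\eta)_+^2$. By (6), $U\le2R^2/\kappa$. By (5), $\kappa nU$ is therefore stochastically dominated by a standard exponential variable.

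Condition on $y$, which is independent of sequences $i$ and $j$, and put $x=\delta^2-U-8\eta\delta$. We claim that the conditional probability of the event is at most $e^{-n\ell(x_+)}$. This is trivial for $x\le0$, so let $x>0$.

Then $\|z\|<\delta$, since otherwise $U\ge\delta^2-4\eta\delta$. Put $u=y/\|y\|$ and $\gamma=\langle d,u\rangle\in(0,\delta]$. The vectors $d$ and $-z$ have the same component orthogonal to $u$, so
$$\gamma^2\ge\delta^2-\|z\|^2\ge\delta^2-U-4\eta\delta.$$
It follows that $(\gamma-2\varepsilon)_+^2\ge\gamma^2-4\varepsilon\gamma\ge x>0$.

By (3), the function $h=\langle\varphi,u\rangle-\inf\langle\varphi,u\rangle$ takes values in $[0,1]$. Consider the $2n$ conditionally independent variables $1-h(Y_{i,l})$ and $h(Y_{j,l})$, $l\in[n]$. Their average has mean $(1-\gamma)/2$, and the event says that it is at least $\frac12-\varepsilon$. Since $w(1-w)$ increases on $[0,\frac12]$, (2) gives
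$$2\,\mathrm{kl}\Big(\frac12-\varepsilon\,\Big\|\,\frac{1-\gamma}2\Big)\ge2\,\mathrm{kl}\Big(\frac12\,\Big\|\,\frac{1-\gamma}2+\varepsilon\Big)=-\log\big(1-(\gamma-2\varepsilon)^2\big)\ge\ell(x).$$
Hoeffding's inequality proves the claim.

As $\ell$ is increasing and $\kappa$-Lipschitz, $n\ell(x_+)\ge\tau-\kappa nU$. The unconditional probability is thus at most
$$\mathsf E\min\{1,e^{\kappa nU-\tau}\}\le\int_0^\infty\min\{1,e^{w-\tau}\}e^{-w}dw=(1+\tau)e^{-\tau}.$$
Finally, $\tau\le\kappa n\delta^2$. ∎

*Completion of the proof.* Put
$$V=\max\Big\{\frac2\kappa,\ \frac{2M}{s(M-2s)}\Big\},\qquad\text{and note that}\quad\frac2\kappa=\frac1g+\frac1{g+1}.$$
Let $\mathcal F$ be the event that $\langle m_i-m_j,y\rangle>2\varepsilon\|y\|$ for every $(\mathcal I,\mathcal J,i,j)$ as in Lemma 5 with $|\mathcal I|,|\mathcal J|\le g+1$. There are at most $M^{2g+4}$ such choices. On $\mathcal F$, averaging over $i$ and $j$ and applying Lemma 1 shows that
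$$\langle\hat m_{\mathcal I'}-\hat m_{\mathcal J'},\ \hat m_{\mathcal I}-\hat m_{\mathcal J}\rangle>0 \tag{9}$$
for all such $\mathcal I,\mathcal J$ and all nonempty $\mathcal I'\subseteq\mathcal B\setminus\mathcal I$ and $\mathcal J'\subseteq\mathcal B^c\setminus\mathcal J$. We show that the algorithm returns $\mathcal B$ on $\mathcal E_V\cap\mathcal F$.

*The set $\mathcal B$ is listed.* Lemma 4 applies: it requires $V\ge2/\kappa$ when $s\ge2$, and $V\ge2$ when $s=1$, and both hold. For a correct seed, (9) ranks every remaining outlier above every remaining nominal index. Its candidate is therefore $\mathcal B$.

*It beats every disjoint set of size $s$.* Here $|\mathcal Y|=M-2s$ and $|\mathcal X|=|\mathcal Z|=s$. The left side of (8) equals $2M/(s(M-2s))\le V$.

*It beats every other set $\mathcal C'$ of size $s$.* Now all four cells are nonempty, so $s\ge2$ and hence $s\ge2g$. If $|\mathcal B\setminus\mathcal C'|\ge g+1$, then $|\mathcal I_2|=|\mathcal I_3|=g+1$, and (9) applies with $(\mathcal I,\mathcal J)=(\mathcal I_2,\mathcal I_3)$. Otherwise the first cell has at least $s-g\ge g$ elements, and the fourth has at least $M-s-g\ge g+1$. Then (9) applies with $(\mathcal I,\mathcal J)=(\mathcal I_1,\mathcal I_4)$.

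Since $2\delta^2/V\ge E^*$ and $2/V\le\kappa$, (7) gives $\mathbb P_{\mathcal B}\{\mathcal E_V^c\}\le e^{-n(E^*-12\kappa\eta\delta)}$. Adding the union bound for $\mathcal F^c$ from Lemma 5 proves (4).

For the running time, computing all $\hat m_i$ costs $O(MnL)$. Each pivot set, seed or comparison needs $O(1)$ compressions of at most $Mn$ points, $O(M)$ inner products of cost $O(L^2)=O(nL)$ each, and at most one linear-time selection. There are $2^{O(g)}$ of these. ∎

### B. Proof of Theorem 2

Since $\varphi$ is continuous and its range has diameter one, there are uniform densities $h_0,h_1$ on two short disjoint intervals for which $\theta=\|\mu(h_1)-\mu(h_0)\|$ is arbitrarily close to $1$. Put $f_p=(1-p)h_0+ph_1$. The pair $(f_p,f_a)$ has separation $\theta|a-p|$, and the divergence of $f_a$ from $f_p$ is $\mathrm{kl}(a\|p)$. Set $\Delta=\delta/\theta$. In each argument below we let $\theta\to1$ at the end, so we may assume $\Delta<1$, and $\Delta<1/2$ when $\delta<1/2$.

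For $\mathbf p\in(0,1)^M$, let $\mathbb P_{\mathbf p}$ be the law under which sequence $i$ has density $f_{p_i}$. Write $K(\mathbf w\|\mathbf p)=\sum_i\mathrm{kl}(w_i\|p_i)$. If all entries of $\mathbf w$ and $\mathbf p$ lie within $\Delta<1/2$ of $1/2$, then (2) gives
$$K(\mathbf w\|\mathbf p)\le\frac{2\|\mathbf w-\mathbf p\|^2}{1-4\Delta^2}. \tag{10}$$

We use the standard change-of-measure argument in the following form.

**Lemma 6.** *Let $\mathbf p,\mathbf p',\mathbf w\in(0,1)^M$, and let $\mathcal A_n$ be any events. Then $\mathbb P_{\mathbf p}\{\mathcal A_n\}$ has exponent at most $K(\mathbf w\|\mathbf p)$, or $\mathbb P_{\mathbf p'}\{\mathcal A_n^c\}$ has exponent at most $K(\mathbf w\|\mathbf p')$.*

*Proof.* One of $\mathcal A_n$ and $\mathcal A_n^c$, say $\mathcal A_n$, has $\mathbb P_{\mathbf w}$-probability at least $1/2$ for infinitely many $n$. Fix $c>K(\mathbf w\|\mathbf p)$. By the law of large numbers, $d\mathbb P_{\mathbf w}/d\mathbb P_{\mathbf p}\le e^{nc}$ with $\mathbb P_{\mathbf w}$-probability tending to one. Along those $n$, we get $\mathbb P_{\mathbf p}\{\mathcal A_n\}\ge(\frac12-o(1))e^{-nc}$. ∎

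Suppose that $\mathbf p$ and $\mathbf p'$ describe hypotheses with different outlier sets $\mathcal B$ and $\mathcal B'$. Take $\mathcal A_n=\{\Phi_n\ne\mathrm H_{\mathcal B}\}$. Then $\mathcal A_n$ is an error under $\mathbf p$, and $\mathcal A_n^c$ is an error under $\mathbf p'$. We apply Lemma 6 twice, each time with $\mathbf w=(\mathbf p+\mathbf p')/2$.

For the first bound, let $\mathcal B'$ differ from $\mathcal B$ by exchanging one index. Under both hypotheses use $f_{\rm N}=f_{(1-\Delta)/2}$ and $f_{\rm A}=f_{(1+\Delta)/2}$, so the test may know this pair. Both divergences equal
$$2\,\mathrm{kl}\Big(\frac12\,\Big\|\,\frac{1+\Delta}2\Big)=-\log(1-\Delta^2).$$
This is the Bhattacharyya bound of [1] for this pair.

For the second bound, define $\mathbf e_{\mathcal B}=\mathbf 1_{\mathcal B}-\frac{|\mathcal B|}M\mathbf 1$, so that $\|\mathbf e_{\mathcal B}\|^2=v_{\mathcal B}$. Take $\mathcal B$ and $\mathcal B'$ disjoint, and put
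$$\mathbf p=\tfrac12\mathbf 1+\Delta\mathbf e_{\mathcal B},\qquad \mathbf p'=\tfrac12\mathbf 1-\Delta\mathbf e_{\mathcal B'}.$$
Both have separation $\delta$, and $\mathbf p-\mathbf p'=\Delta\mathbf e_{\mathcal B\cup\mathcal B'}$. Hence
$$\|\mathbf w-\mathbf p\|^2=\|\mathbf w-\mathbf p'\|^2=\frac{\Delta^2s(M-2s)}{2M},$$
and (10) completes the proof. ∎

### C. Proof of Theorem 3

The running time follows as in Appendix A.

*Misclassification.* Put $V=5+1/(M-2)=2/c_M$. By (7), it suffices to show that Steps 2 and 3 return $\mathcal B$ on $\mathcal E_V$.

Lemma 4 provides a correct seed. The contrast $y=\hat m_{\mathcal I}-\hat m_{\mathcal J}$ has weight $2$ and variance factor $3/2$. For $i\in\mathcal B$ and $j\notin\mathcal B$, Lemma 3 gives $\langle\hat m_i-\hat m_j,y\rangle>0$. So $\mathcal B$ consists of the $|\mathcal B|$ indices of highest score.

An index $i$ is counted in $q$ exactly when $\langle2\hat m_i-\hat m_{\mathcal I}-\hat m_{\mathcal J},y\rangle>0$. For distinct outliers $i,i'$, the contrast $\hat m_i+\hat m_{i'}-\hat m_{\mathcal I}-\hat m_{\mathcal J}$ has weight $4$ and variance factor at most $7/2$. Its inner product with $y$ is positive by Lemma 3, so at least one of $i,i'$ is counted. Thus at most one outlier is missed. The same argument with $\hat m_{\mathcal I}+\hat m_{\mathcal J}-\hat m_j-\hat m_{j'}$, for distinct nominal $j,j'$, shows that at most one nominal index is counted. Hence $q$ is within one of $|\mathcal B|$, and $\mathcal B$ is listed.

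In a four-cell comparison with $\mathcal C=\mathcal B$, both factors are contrasts with weight $2$ and variance factor at most $2$. So $\mathcal B$ wins by Lemma 3. In a three-cell comparison, the left side of (8) is at most $4$ if $|\mathcal Y|\ge2$. If $|\mathcal Y|=1$, then $|\mathcal X|+|\mathcal Z|=M-1$, and it is at most $4+1+1/(M-2)=V$. So $\mathcal B$ wins the tournament.

*False alarm.* Put $r_i=\|\xi_i-\xi_{[M]}\|$, so that $\sum_ir_i^2\le R^2$. Under $\mathrm H_{\rm r}$, (6) gives $\|\hat m_i-\hat m_{[M]}\|\le r_i+2\eta$. Hence $S\le R$, and (5) gives $\mathrm P_{\rm FA}\le e^{-n\lambda}$.

*False reject.* Under $\mathrm H_{\mathcal B}$, we have $\mu_i-\mu_{[M]}=e_id$, where $e_i$ is the $i$th entry of $\mathbf e_{\mathcal B}$. By (6),
$$(|e_i|\delta-4\eta)_+\le\big(\|\hat m_i-\hat m_{[M]}\|-2\eta\big)_++r_i.$$
Since $\sum_ie_i^2=v_{\mathcal B}$ and $\sum_i|e_i|=2v_{\mathcal B}$, the triangle inequality in $\mathbb R^M$ gives
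$$(S+R)^2\ge\sum_i(|e_i|\delta-4\eta)_+^2\ge v_{\mathcal B}\,\delta(\delta-16\eta).$$
Thus $S+R\ge\sqrt{v_{\mathcal B}}(\delta-16\eta)$. A false reject forces $R\ge\sqrt{v_{\mathcal B}}(\delta-16\eta)-\sqrt{\lambda/2}$, and (5) gives the stated bound. ∎

### D. Proof of Theorem 4

We keep the notation of Appendix B.

*(a)* Put $b=1/(M-2)$, $V=5+b$ and $\Delta'=(2+b)\Delta/3\in[2\Delta/3,\Delta]$. Let $\mathbf a=(1,-2,b,\dots,b)\in\mathbb R^M$, so that $\|\mathbf a\|^2=V$. Define
$$\mathbf w=\tfrac12\mathbf 1+\frac{3\Delta'}V(1,0,-1,\dots,-1),\qquad \mathbf p=\mathbf w+\frac\Delta V\mathbf a,\qquad \mathbf p'=\mathbf w-\frac{\Delta'}V\mathbf a.$$

The first entry of $\mathbf p$ is $\frac12+(3+b)\Delta/V$, and all others are $\frac12-2\Delta/V$. So $\mathbf p$ has outlier set $\{1\}$ and separation $\theta\Delta=\delta$.

The first two entries of $\mathbf p'$ are $\frac12+2\Delta'/V$, and all others are $\frac12-(3+b)\Delta'/V$. So $\mathbf p'$ has outlier set $\{1,2\}$ and separation $\theta\Delta'\in[2\delta/3,\delta]$.

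All entries lie within $\Delta$ of $1/2$. By (10),
$$K(\mathbf w\|\mathbf p)\le\frac{c_M\Delta^2}{1-4\Delta^2},\qquad K(\mathbf w\|\mathbf p')\le\frac{c_M\Delta'^2}{1-4\Delta^2}.$$
Apply Lemma 6 with $\mathcal A_n=\{\Phi_n\ne\mathrm H_{\{1\}}\}$. The exponent of $\beta_{\mathcal B}+\zeta_{\mathcal B}$ is $\min\{\mathrm E_{\beta_{\mathcal B}},\mathrm E_{\zeta_{\mathcal B}}\}$. So under one of the two laws, the ratio in (a) is at most $c_M/(\theta^2(1-4\Delta^2))$. Let $\theta\to1$.

*(b)* Take $\mathbf p=\frac12\mathbf 1+\Delta\mathbf e_{\mathcal B}$, $\mathbf p'=\frac12\mathbf 1$ and $\mathbf w=\frac12\mathbf 1+x\mathbf e_{\mathcal B}$, with $0\le x\le\Delta$. Put $C=2v_{\mathcal B}/(1-4\Delta^2)$. By (10) and Lemma 6 with $\mathcal A_n=\{\Phi_n=\mathrm H_{\rm r}\}$, either $\mathrm E_{\zeta_{\mathcal B}}\le C(\Delta-x)^2$ under $\mathbf p$, or $\mathrm E_{\rm FA}\le Cx^2$ under $\mathbf p'$.

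The second alternative is excluded when $Cx^2<\lambda$. Letting $x$ increase to $\min\{\Delta,\sqrt{\lambda/C}\}$ gives $\mathrm E_{\zeta_{\mathcal B}}\le(\sqrt C\Delta-\sqrt\lambda)_+^2$. Let $\theta\to1$. ∎
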